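\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=2.7cm]{geometry}
\usepackage{amsmath, amsthm, amsfonts, amssymb, mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\calL}{\mathcal L}
\newcommand{\calS}{\mathcal S}
\newcommand{\MaxR}{\mathscr{MR}}
\newcommand{\sfH}{\mathsf H}
\newcommand{\sfM}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The set of admissible times]{On the set of times at which an observation operator is admissible}
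\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the possible sets of parameters $z$ for which an observation operator $C$ is $L^\theta$-admissible for $A+zP$, where $1<\theta<\infty$, $A$ has maximal regularity on a Banach space and $P$ has relative bound zero. In the complex plane these are exactly the unions of increasing sequences of compact sets with connected complement. On a time interval they are exactly the $F_\sigma$ sets. For $\theta=2$, a given self-adjoint $A\ge I$ and a given admissible $C$, we prove a dichotomy, decided by a summability test: either no such $P$ destroys admissibility, or each of the above sets that contains $0$ is produced by a relatively compact $P$. We also show that admissibility at every frozen time need not give an estimate that is uniform in the initial time, even for $A(t)=A+tP$ on a Hilbert space. Two observed heat equations serve as examples.
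\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

This work is concerned with the way in which admissibility of an observation operator depends on the frozen time in a non-autonomous parabolic system. We refer to \cite{W89} for admissibility in the case of semigroups, and to \cite{S02} for evolution families. Recent work relating maximal regularity to admissibility and to singular perturbations can be found in \cite{PS26} and \cite{TV26}.

Let us fix the notation needed to state the problem. Let $X,D,Y$ be complex Banach spaces, with $D$ densely and continuously embedded in $X$, and let $\theta\in(1,\infty)$ and $C\in\calL(D,Y)$. We write $A\in\MaxR$ if $A\in\calL(D,X)$ has maximal regularity. The \emph{admissibility constant} of $C$ for such an $A$ is
\begin{align*}
\gamma(A):=\sup\Big\{\Big(\int_0^1\|Ce^{-tA}x\|_Y^\theta\,dt\Big)^{1/\theta}:\ x\in D,\ \|x\|\le1\Big\}\in[0,\infty],
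\end{align*}
and $C$ is \emph{($L^\theta$-)admissible} for $A$ if $\gamma(A)<\infty$.

Consider a family $A(t)\in\MaxR$, $t\in[0,\tau]$, satisfying the Dini type condition {\bf(H1)} of Section \ref{sec:2}. Kharou \cite{Kh22} related admissibility for the equation $\dot u+A(t)u=0$ to admissibility for all the frozen operators $A(t)$. El Mennaoui, Hadd and Kharou \cite{EHK22} extended the perturbation theorem of Hadd and Idrissi \cite{HI06} to this setting. They also showed, for a range of exponents $\theta$, that admissibility at one time implies admissibility at all times if the differences $A(t)-A(s)$ are bounded on a trace space \cite[Proposition 4.4]{EHK22}. This leads us to ask what the set of admissible times
\[
\{t\in[0,\tau]:\ \gamma(A(t))<\infty\}
\]
can look like in general. The question is most interesting for affine families, where the semigroup depends analytically on the parameter and one might expect admissibility to propagate. We therefore also study
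\[
\Sigma(A,P):=\{z\in\C:\ \gamma(A+zP)<\infty\}
\]
for perturbations $P$ of relative bound zero.

The positive results known to us force these sets to be empty or full. By Le Merdy \cite{LM03} and Haak and Kunstmann \cite{HK07}, if a generator satisfies an $L^\theta$ square function estimate, then admissibility amounts to boundedness of $C$ on $(X,D)_{1/\theta,1}$, a condition that depends only on $D$. For $\theta=2$ on a Hilbert space, this estimate follows from a bounded $H^\infty$-calculus. Kalton \cite{Ka07} proved that such a calculus passes from $A$ to a sectorial operator $(I+E)A$ if the singular values of $E$ satisfy $\sum s_n(E)/n<\infty$. On the negative side, McIntosh and Yagi \cite{MY90} showed that small relatively bounded perturbations can destroy the calculus. Their example is the closest earlier work. It exhibits a failure, but we know of no previous description of the sets of parameters at which failure can occur.

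We give a complete description. For each $\theta$, as the spaces and operators vary, the sets $\Sigma(A,P)$ are exactly the unions of increasing sequences of compact sets with connected complement. The sets of admissible times under {\bf(H1)} are exactly the $F_\sigma$ subsets of $[0,\tau]$, and affine families with scalar output already produce all of them (Corollary \ref{cor:class}). For instance, $C$ can be admissible at the rational times and at no other time.

The operators $A$ and $C$ can in fact be prescribed. Let $\theta=2$, let $A\ge I$ be self-adjoint, let $C$ be admissible for $A$, and put
\[
c_n:=2^{-n/2}\big\|C\,\mathbf 1_{[2^n,2^{n+1})}(A)\big\|.
\]
Our main result, Theorem \ref{thm:main}, is a dichotomy. If $(c_n)\in\ell^r$ for some $r<\infty$, then $\Sigma(A,P)=\C$ for every $P$ of relative bound zero. Otherwise every set of the above kind that contains $0$ equals $\Sigma(A,P)$ for an arbitrarily small compact $P:D\to X$.

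If $c_n\not\to0$, we can even prescribe $t\mapsto1+\gamma(A+tP)$, up to bounded factors, as any lower semicontinuous function $[0,\tau]\to[1,\infty]$ that is finite at $0$ (Theorem \ref{thm:nonaut}). It follows that admissibility at every frozen time does not imply a non-autonomous estimate that is uniform in the initial time. The consequence for the freezing criterion is explained in Remark \ref{rem:freeze}. We also prescribe the parameters for which $A+zP$ has, after a shift, a bounded $H^\infty$-calculus (Corollary \ref{cor:calculus}).

As in \cite{MY90,Ka07}, the source of the failure is the unboundedness of triangular truncation. Our task is to switch this effect on and off along a prescribed set, with a perturbation that is only linear in $z$. We do so by placing a companion-type realization of a polynomial $p$ at very high frequencies. The resulting operator has the same output, up to a small error, as the unperturbed one after a change of initial value of size about $1+|p(z)|$. A tensor power argument amplifies this to $|p(z)|^d$, and Runge's theorem supplies the polynomials.

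The paper proceeds as follows. Section \ref{sec:2} contains the setting and the necessary conditions. Section \ref{sec:3} constructs the finite rank perturbations associated with a polynomial. The main results are proved in Section \ref{sec:4} and applied to heat equations in Section \ref{sec:5}.

\section{Preliminaries on admissibility constants}\label{sec:2}

The letter $K$ denotes finite constants that may change from line to line. For functions with values in $[1,\infty]$, the relation $f\asymp g$ means $f\le Kg$ and $g\le Kf$.

Recall that $B\in\calL(D,X)$ belongs to $\MaxR$ if, for each $f\in L^\theta(0,1;X)$, the problem $\dot u+Bu=f$, $u(0)=0$, has a unique solution in $W^{1,\theta}(0,1;X)\cap L^\theta(0,1;D)$. In this case $-B$ generates an analytic semigroup. On a Hilbert space every such generator has maximal regularity. We write
\[
\Psi_Bx:=Ce^{-\,\cdot\,B}x\in L^\theta(0,1;Y)\qquad(x\in D).
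\]
If $B,B'\in\MaxR$ and $\gamma(B)<\infty$, then
\begin{align}\label{duhamel}
\|\Psi_{B'}x\|\le\gamma(B)\Big(\|x\|+\int_0^1\|(B-B')e^{-tB'}x\|\,dt\Big)\qquad(x\in D).
\end{align}
Indeed, the solution $u$ above satisfies $\|Cu\|_{L^\theta}\le\gamma(B)\|f\|_{L^1}$. This is Minkowski's inequality for simple $D$-valued $f$, and it extends to all $f\in L^\theta(0,1;X)$ by maximal regularity. Duhamel's formula then gives \eqref{duhamel}. In particular, bounded perturbations preserve admissibility.

We call $P\in\calL(D,X)$ \emph{infinitesimal} if it has relative bound zero, that is, if for every $\eps>0$ there is $b\ge0$ with $\|Px\|\le\eps\|x\|_D+b\|x\|$ on $D$. For $A\in\MaxR$ and infinitesimal $P$, the following facts are standard consequences of the Neumann series, see \cite{ACFP07} and \cite[Section IX.2]{Kato}. One has $A+zP\in\MaxR$ for all $z\in\C$. The map $(t,z)\mapsto e^{-t(A+zP)}\in\calL(X,D)$ is continuous on $(0,\infty)\times\C$ and entire in $z$. Finally,
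\begin{align}\label{smoothing}
t\,\|e^{-t(A+zP)}\|_{\calL(X,D)}\le K\quad\text{for $t>0$ and $z$ in bounded sets}.
\end{align}

For non-autonomous problems we use the assumption of \cite{EHK22}.
\begin{itemize}
\item[{\bf(H1)}] $A(\cdot):[0,\tau]\to\calL(D,X)$ is bounded and strongly measurable, $A(t)\in\MaxR$ for all $t$, and
\[
\|A(t)x-A(s)x\|\le\omega(|t-s|)\|x\|_D+b\|x\|,
\]
where $b\ge0$, and $\omega\ge0$ is continuous with $\omega(0)=0$ and $\int_0^\tau(\omega(t)/t)^\nu dt<\infty$ for some $\nu>1$.
\end{itemize}
It holds for $A(t)=A+tP$ whenever $A\in\MaxR$ and $P$ is infinitesimal.

\begin{definition}
A set $\Sigma\subset\C$ is \emph{$\sigma$-Runge} if it is the union of an increasing sequence of compact sets $\Sigma_j$ such that each $\C\setminus\Sigma_j$ is connected.
\end{definition}

Countable sets and $F_\sigma$ subsets of $\R$ are $\sigma$-Runge. The Sierpi\'nski carpet is not. Indeed, by Baire's theorem some $\Sigma_j$ would contain the boundary of a removed square, and hence the square itself.

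The next result gives the necessary conditions.

\begin{proposition}\label{prop:nec}
\begin{itemize}
\item[{\rm(i)}] Let $A\in\MaxR$ and let $P$ be infinitesimal. Then $\Sigma(A,P)$ is $\sigma$-Runge. If $\gamma(A)<\infty$, there are polynomials $p_n$ with $p_n(0)=0$ such that
\begin{align}\label{profile}
1+\gamma(A+zP)\asymp1+\sup_n|p_n(z)|\quad\text{on each bounded subset of }\C.
\end{align}
\item[{\rm(ii)}] Under {\bf(H1)}, the set $\{t\in[0,\tau]:\gamma(A(t))<\infty\}$ is an $F_\sigma$ set.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We have $\gamma(A+zP)=\sup_{f\in\mathcal F}|f(z)|$, where $\mathcal F$ consists of the entire functions
\[
f(z)=\int_\delta^1\langle Ce^{-t(A+zP)}x,\phi(t)\rangle\,dt .
\]
Here $\delta\in(0,1)$, $x\in D$, $\|x\|\le1$, and $\phi$ is a simple function in the unit ball of $L^{\theta'}(0,1;Y^*)$. Thus $\Sigma_j:=\{z:|z|\le j,\ \gamma(A+zP)\le j\}$ is compact. A bounded component of $\C\setminus\Sigma_j$ would have its boundary in $\Sigma_j$, and would then lie in $\Sigma_j$ by the maximum principle. Hence $\C\setminus\Sigma_j$ is connected.

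Since the space of entire functions is separable and metrizable, we may replace $\mathcal F$ by a sequence $(f_n)$. Let $p_n$ be a Taylor polynomial at $0$ of $f_n-f_n(0)$ with error at most $1$ for $|z|\le n$. As $|f_n(0)|\le\gamma(A)$, the function $\sup_n|f_n-p_n|$ is bounded on bounded sets, which gives \eqref{profile}.

(ii) Suppose that $s_k\to s$ and $\gamma(A(s_k))\le j$. Apply \eqref{duhamel} with $B=A(s_k)$ and $B'=A(s)$, and let $k\to\infty$. This gives
\[
\gamma(A(s))\le j\Big(1+b\sup_{0\le t\le1}\|e^{-tA(s)}\|\Big).
\]
So the set in question is the union of the closures of the sets $\{t:\gamma(A(t))\le j\}$.
\end{proof}

The following lemma belongs to the theory of pointwise convergence of polynomials; closely related sets appear in \cite{ALM17}. We include a proof of the form that we need.

\begin{lemma}\label{lem:runge}
Let $\Sigma$ be $\sigma$-Runge with $0\in\Sigma$. There are polynomials $p_n$ with $p_n(0)=0$ such that $|p_n(z)|\le\frac12$ for all but finitely many $n$ if $z\in\Sigma$, and $\limsup_n|p_n(z)|=\infty$ if $z\notin\Sigma$.
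\end{lemma}

\begin{proof}
We may assume that $\Sigma\ne\C$ and $0\in\Sigma_1$. For each $j$ take a Whitney covering of $\C\setminus\Sigma_j$ by countably many closed discs $O$, each contained in an open disc $O'\subset\C\setminus\Sigma_j$, such that every point lies in only finitely many $O'$. Keep the pairs $(j,O)$ for which $O\not\subset\Sigma$, and enumerate them as $(j_n,O_n)$. A point of $\Sigma$ lies in $O_n'$ for finitely many $n$, and a point outside $\Sigma$ lies in $O_n$ for infinitely many $n$.

The compact set $\Sigma_n\setminus O_n'$ contains $0$. Its complement is connected, because the connected sets $\C\setminus\Sigma_n$ and $O_n'$ intersect. Its union with the disjoint disc $O_n$ therefore also has connected complement. By Runge's theorem there is a polynomial $q_n$ with $|q_n|\le\frac14$ on $\Sigma_n\setminus O_n'$ and $|q_n|\ge n+1$ on $O_n$. Take $p_n:=q_n-q_n(0)$.
\end{proof}

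Our constructions take place in the following setting.
\begin{itemize}
\item[{\bf(S)}] A self-adjoint operator $A\ge I$ on a Hilbert space $H$ is given. For $n\ge0$, $H_n$ is its spectral subspace for $[2^n,2^{n+1})$ and $A_n:=A|_{H_n}$. The space $X$ is the $\ell^\theta$-sum of the $H_n$, on which $A$ acts as $\bigoplus A_n$ with its natural domain $D$, and $\|x\|_D:=\|Ax\|$.
\end{itemize}
For $\theta=2$ we have $X=H$, so {\bf(S)} only says that $A\ge I$ is self-adjoint. For other $\theta$, $X$ is a Besov space associated with $A$. Since $\int_0^\infty\|A_ne^{-tA_n}\|dt\le2$, Young's inequality and Fubini's theorem give $A\in\MaxR$. Vectors with finitely many non-zero components are dense in $D$. We put
\[
c_n:=2^{-n/\theta}\|C|_{H_n}\|_{\calL(H_n,Y)} .
\]
Whenever $c_n>0$, we fix a unit vector $e_n\in H_n$ with $\|Ce_n\|\ge\frac34\,2^{n/\theta}c_n$.

The next lemma is a simple form of the criterion in \cite{LM03,HK07}.

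\begin{lemma}\label{lem:bands}
Assume {\bf(S)} and let $I_n:=[2^{-n-4},2^{-n-3}]$. If $c_n>0$, then
\begin{align}\label{window}
\|Ce^{-\,\cdot\,A}e_n\|_{L^\theta(I_n;Y)}\ge c_n/32 .
\end{align}
Moreover, $C$ is admissible for $A$ if and only if $(c_n)$ is bounded.
\end{lemma}

\begin{proof}
For $t\in I_n$ we have $\|e^{-tA}e_n-e_n\|\le2^{n+1}t\le\frac14$, so that $\|Ce^{-tA}e_n\|\ge\frac12\,2^{n/\theta}c_n$. This proves \eqref{window} and the necessity. The sufficiency follows from $\|Ce^{-tA}x\|\le\sum_nc_n2^{n/\theta}e^{-2^nt}\|x_n\|$ and
\begin{align}\label{lacunary}
\int_0^\infty\Big|\sum_{n\in\mathbb Z}2^{n/\theta}e^{-2^nt}a_n\Big|^\theta dt\le K\sum_{n\in\mathbb Z}|a_n|^\theta .
\end{align}
To prove \eqref{lacunary}, let $\psi(s)=s^{1/\theta}e^{-s}$. The function $\sum_n\psi(2^nt)$ is bounded, so H\"older's inequality gives $|\sum_n\psi(2^nt)a_n|^\theta\le K\sum_n\psi(2^nt)|a_n|^\theta$. Now integrate against $dt/t$.
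\end{proof}

\section{The realization of polynomials by finite rank perturbations}\label{sec:3}

In this section {\bf(S)} holds and $C$ is admissible for $A$.

Let $V$ be a finite totally ordered set and $G=(G_{uv})_{u,v\in V}$ a matrix with scalar or operator entries. A \emph{path} from $v$ to $u$ is a sequence $v=v_0,v_1,\dots,v_k=u$, $k\ge1$, with $G_{v_iv_{i-1}}\ne0$ for $1\le i\le k$. We call $G$ \emph{acyclic} if there is no path from a vertex to itself. For acyclic $G$ we define the matrix $W(G)$ by $W(G)_{uu}:=I$ and
\begin{align}\label{defW}
W(G)_{uv}:=\sum(-G_{v_kv_{k-1}})\cdots(-G_{v_1v_0})\qquad(u\ne v),
\end{align}
where the sum runs over the paths from $v$ to $u$ that \emph{stay above their endpoint}, that is, $v_i>u$ for $0\le i<k$.

A set $V\subset\{n:c_n>0\}$ with $m$ elements is called \emph{sparse} if any two of its elements differ by at least $m^2$. For such a set let $X_V:=\bigoplus_{u\in V}H_u\subset D$, with the norm of $X$. Operators on $X_V$ are identified with their block matrices. Define
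\[
J:\ell^\theta(V)\to X_V,\quad J\xi:=\sum_u\xi_ue_u,\qquad Q:X_V\to\ell^\theta(V),\quad Qx:=(\langle x_u,e_u\rangle)_u .
\]
Then $J$ is an isometry, $\|Q\|\le1$ and $QJ=I$.

The first proposition shows that, as far as the output is concerned, an acyclic perturbation on a sparse set acts as a change of the initial value.

\begin{proposition}\label{prop:sparse}
There is $m_0\ge2$, depending only on $\theta$ and $\sup_nc_n$, with the following property. Let $V$ be sparse with $m\ge m_0$ elements, let $G\in\calL(X_V)$ be acyclic, and let $B:=(I+G)A$ on $X_V$.
\begin{itemize}
\item[{\rm(i)}] There is an invertible $R\in\calL(X_V)$ with $RB=AR$.
\item[{\rm(ii)}] If $\|G\|\le1$, then $R$ can be chosen with $\|R-W(G)\|\le2^{-m}$, and
\[
\|\Psi_Bx-\Psi_AW(G)x\|\le2^{-m}\|x\|\qquad(x\in X_V).
\]
\item[{\rm(iii)}] For $\xi\in\ell^\theta(V)$ we have $\|\Psi_AJ\xi\|\ge\big(\frac1{32}\min_{u\in V}c_u-2^{-m}\big)\|\xi\|$.
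\end{itemize}
\end{proposition}

\begin{proof}
(i) For $Z\in\calL(H_v,H_u)$ put $\calS_{uv}(Z):=Z-A_uZA_v^{-1}$. The equation $RB=AR$ reads
\begin{align}\label{sylvester}
\calS_{uv}(R_{uv})=-\sum_wR_{uw}G_{wv}\qquad(u,v\in V).
\end{align}
If $u<v$, then $\calS_{uv}^{-1}(Z)=\sum_{k\ge0}A_u^kZA_v^{-k}$. If $u>v$, then $\calS_{uv}^{-1}(Z)=-\sum_{k\ge1}A_u^{-k}ZA_v^{k}$. Since $\|A_n\|\le2^{n+1}$ and $\|A_n^{-1}\|\le2^{-n}$, both series converge, and
\begin{align}\label{Sinv}
\big\|\calS_{uv}^{-1}-\mathbf 1_{\{u<v\}}\,\mathrm{Id}\big\|\le2^{2-|u-v|}\le1\qquad(u\ne v).
\end{align}
Fix $u$ and set $R_{uu}:=I$. For $v\ne u$ define $R_{uv}$ by \eqref{sylvester}, using induction on the length of the longest path starting at $v$. Then $R_{uv}=0$ unless there is a path from $v$ to $u$. By acyclicity, both sides of \eqref{sylvester} vanish for $u=v$, and $R-I$ is nilpotent. This proves (i).

(ii) Unfolding the recursion writes $R_{uv}$, $u\ne v$, as the sum over all paths from $v$ to $u$ of the terms
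\[
(-1)^k\,\calS_{uv_0}^{-1}\Big(\calS_{uv_1}^{-1}\big(\cdots\calS_{uv_{k-1}}^{-1}(G_{v_kv_{k-1}})\cdots G_{v_2v_1}\big)G_{v_1v_0}\Big).
\]
Here $k<m$. There are at most $2^m$ paths, because a path is determined by its set of vertices. Replacing each $\calS_{uw}^{-1}$ by $\mathbf 1_{\{u<w\}}\mathrm{Id}$ turns the sum into \eqref{defW}. Making these replacements one at a time and using \eqref{Sinv}, we obtain
\[
\|R_{uv}-W(G)_{uv}\|\le m\,4^{m+1}2^{-m^2}.
\]
Also $\|R_{uv}\|\le4^m$, and for $u>v$ the outermost factor gives $\|R_{uv}\|\le4^{m+1}2^{-(u-v)}$.

Let $\Lambda$ act on $H_u$ as multiplication by $2^{u/\theta}$, and put $F:=\Lambda R\Lambda^{-1}-I$ and $\beta:=\min\{1/\theta,1-1/\theta\}$. The last two estimates show that every entry of $F$ has norm at most $4^{m+1}2^{-\beta m^2}$. The norm of an operator on $X_V$ is at most $m$ times the largest norm of its entries. Hence
\begin{align}\label{small}
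\|R\|\le m4^m,\qquad\|F\|+\|R-W(G)\|\le2m^2\,4^{m+1}2^{-\beta m^2}.
\end{align}
In particular $\|F\|\le\frac12$ for large $m$. Since $e^{-tB}=R^{-1}e^{-tA}R$, we have
\[
Ce^{-tB}x-Ce^{-tA}Rx=C\Lambda^{-1}\big((I+F)^{-1}-I\big)\Lambda e^{-tA}Rx .
\]
Moreover, $\|C\Lambda^{-1}\|\le m\sup_nc_n$ and $\int_0^\infty\|\Lambda e^{-tA}y\|^\theta dt\le\|y\|^\theta$ for $y\in X_V$. Therefore
\[
\|\Psi_Bx-\Psi_AW(G)x\|\le\Big(2m\,\|F\|\,\|R\|\sup_nc_n+\gamma(A)\|R-W(G)\|\Big)\|x\| .
\]
By \eqref{lacunary}, $\gamma(A)\le K\sup_nc_n$. Now (ii) follows from \eqref{small} for large $m$.

(iii) For $v\ne u$ in $V$,
\[
\|Ce^{-\,\cdot\,A}e_v\|_{L^\theta(I_u;Y)}\le c_v2^{(v-u)/\theta}\exp(-2^{v-u-4})\le K2^{-m^2/\theta}.
\]
The intervals $I_u$, $u\in V$, are disjoint. Restricting $\Psi_AJ\xi$ to their union and using \eqref{window}, we get $\|\Psi_AJ\xi\|\ge(\frac1{32}\min_uc_u-Km2^{-m^2/\theta})\|\xi\|$.
\end{proof}

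We now construct small matrices $\sfM$ for which the size of $W(z\sfM)$ is governed by a given polynomial. All norms of scalar matrices are operator norms on $\ell^\theta$.

\begin{proposition}\label{prop:matrix}
Let $p(z)=a_1z+\dots+a_Lz^L$ with $L\ge1$, and let $\eta>0$. There is $N_0\ge2$ such that, for all $N\ge N_0$ and all $d\ge1$, there are a totally ordered set $V$ with $(dL+1)N^d$ elements and an acyclic scalar matrix $\sfM$ on $V$ with $\|\sfM\|\le2\eta$ and
\begin{align}\label{Wbounds}
|p(z)|^d\le\|W(z\sfM)\|\le2\sum_{j=0}^d|p(z)|^j\qquad(|z|\le1/\eta).
\end{align}
If $d=1$, then also $(W(z\sfM)-I)^2=0$.
\end{proposition}

\begin{proof}
Let $\sfH$ be the $N\times N$ matrix with zero diagonal and entries $\sfH_{ab}=1/(b-a)$ for $a\ne b$, and let $\sfH^+$ be its part with $b>a$. By M.~Riesz's theorem on the discrete Hilbert transform, $\|\sfH\|\le h$ for a constant $h$ depending only on $\theta$. Testing on a constant vector shows that $h_N:=\|\sfH^+\|\to\infty$. Put
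\[
b_i:=\frac{a_{i+1}}{\eta^{i}h_N}\qquad(0\le i<L),
\]
and choose $N_0$ such that $hL\sum_i|b_i|\le\eta$ for $N\ge N_0$.

\emph{The matrix.} The set $V$ consists of the triples $(l,i,k)$ with $k\in\{1,\dots,N\}^d$ and either $0\le l<d$, $0\le i<L$, or $(l,i)=(d,0)$. The vertices with given $(l,i)$ form a \emph{layer}. It is called \emph{main} if $i=0$ and \emph{auxiliary} otherwise. On $\ell^\theta(\{1,\dots,N\}^d)$ let $\sfH_l$ and $\sfH_l^+$ denote $\sfH$ and $\sfH^+$ acting in the $l$-th variable. For $0\le l<d$, the matrix $\sfM$ has the blocks
\begin{align*}
&-\eta I&&\text{from layer $(l,i)$ to layer $(l,i+1)$},&&0\le i<L-1,\\
&-b_i\sfH_{l+1}&&\text{from layer $(l,i)$ to layer $(l+1,0)$},&&0\le i<L,
\end{align*}
and all its other blocks vanish. The number $lL+i$ increases along paths, so $\sfM$ is acyclic. Moreover, $\|\sfM\|\le\eta+h\sum_i|b_i|\le2\eta$.

\emph{The order.} We compare two vertices first by $i$, then by $k$ in the lexicographic order (with $k_1$ most significant), and finally by $l$. In particular, auxiliary vertices lie above main ones.

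\emph{Computation of $W(z\sfM)$.} A path ending at an auxiliary vertex $(l,i,k)$ arrives from the smaller vertex $(l,i-1,k)$. Such paths do not contribute to \eqref{defW}.

Next, if the order is disregarded, the total weight of the paths from layer $(l,i)$ to layer $(l+1,0)$ is $q_i(z)\sfH_{l+1}$, where
\[
q_i(z):=z\sum_{j=i}^{L-1}b_j(\eta z)^{j-i},\qquad\text{so that}\quad q_0=p/h_N .
\]
Consider a path ending at a main vertex $u=(l,0,k)$. Its auxiliary vertices lie above $u$. Let $(j,0,k')$, $j<l$, be a main vertex on it. The first $j$ coordinates of $k'$ are never changed afterwards. The coordinate $j+1$ is changed exactly once, on entering layer $(j+1,0)$, and $k'_{j+1}\ne k_{j+1}$ because $\sfH$ has zero diagonal. Hence $(j,0,k')>u$ if and only if $k'_{j+1}>k_{j+1}$. So the restriction in \eqref{defW} has precisely the following effect: each passage from a main layer $(j,0)$ to $(j+1,0)$ contributes $q_0(z)\sfH_{j+1}^+$ instead of $q_0(z)\sfH_{j+1}$.

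Let $T$ have the blocks $\sfH^+_{l+1}/h_N$ from $(l,0)$ to $(l+1,0)$. Let $Z$ have the blocks $q_i(z)\sfH_{l+1}$ from $(l,i)$ to $(l+1,0)$ for $i\ge1$. All other blocks of $T$ and $Z$ are zero. We have shown that
\[
W(z\sfM)=\Big(\sum_{j=0}^dp(z)^jT^j\Big)(I+Z).
\]
Here $\|T\|=1$, and $\|Z\|\le hL\eta^{-1}\sum_j|b_j|\le1$ for $|z|\le1/\eta$. This gives the upper bound in \eqref{Wbounds}. The block of $W(z\sfM)$ from $(0,0)$ to $(d,0)$ is $p(z)^d(\sfH^+/h_N)^{\otimes d}$, and testing it on product vectors gives the lower bound. If $d=1$, then $W(z\sfM)-I$ maps into the layer $(1,0)$ and vanishes on that layer, so its square is zero.
\end{proof}

\section{The sets of admissible parameters}\label{sec:4}

We first combine the finite rank perturbations of Section \ref{sec:3} to reverse Proposition \ref{prop:nec}(i).

\begin{theorem}\label{thm:real}
Assume {\bf(S)}, let $C$ be admissible for $A$, and let $\eps>0$.
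\begin{itemize}
\item[{\rm(i)}] Suppose that $(c_n)\notin\ell^r$ for every $r<\infty$. Then each $\sigma$-Runge set $\Sigma$ containing $0$ equals $\Sigma(A,P)$ for some $P$.
\item[{\rm(ii)}] Suppose that $c_n\not\to0$. Then for each sequence of polynomials with $p_n(0)=0$ there is $P$ such that \eqref{profile} holds, and such that $A+zP$ is similar to $A$ whenever $\sup_n|p_n(z)|<\infty$.
\end{itemize}
In both cases $P:D\to X$ can be chosen compact and infinitesimal, with $\|P\|_{\calL(D,X)}\le\eps$.
\end{theorem}

\begin{proof}
In case (i) let $(p_n)_{n\ge1}$ be given by Lemma \ref{lem:runge}. In both cases let $L_n:=\max\{1,\deg p_n\}$. We apply Proposition \ref{prop:matrix} to $p_n$ and $\eta_n:=\eps/(2n)$, with parameters $N_n,d_n$, and write $m_n:=(d_nL_n+1)N_n^{d_n}$.

\emph{Choice of the parameters.} We choose $N_n$, $d_n$, numbers $\kappa_n>0$ and sparse sets $V_n$ with $m_n$ elements inductively, such that $V_n$ lies to the right of the previous sets and
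\begin{align}\label{choice}
m_n\ge\max\{n,m_0\},\qquad2^{-m_n}\le\kappa_n/64,\qquad c_u\ge\kappa_n\quad(u\in V_n).
\end{align}
In case (ii) there is $\kappa>0$ with $c_u\ge\kappa$ for infinitely many $u$. We take $d_n=1$, $\kappa_n=\kappa$ and $N_n$ large.

In case (i) fix any $N_n$ allowed by Proposition \ref{prop:matrix}, and put $m(d):=(dL_n+1)N_n^d$. We claim that for infinitely many $d$ there are at least $m(d)^3$ integers $u$ to the right of the previous sets with $c_u\ge2^{-d}$. Otherwise $\#\{u:c_u\ge2^{-d}\}\le K^d$ for some $K$ and all $d\ge1$. Then $(c_u)\in\ell^r$ as soon as $2^r>K$, contrary to the assumption. Take such a $d=d_n\ge n$, so large that the first two conditions in \eqref{choice} hold with $\kappa_n:=2^{-d_n}$. Selecting every $m_n^2$-th of these integers gives the set $V_n$.

\emph{The perturbation.} Let $\sfM_n$ be the matrix from Proposition \ref{prop:matrix}, and identify its index set with $V_n$ by the increasing bijection. Let $J_n,Q_n$ be the maps associated with $V_n$, and put
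\[
E_n:=J_n\sfM_nQ_n\in\calL(X_{V_n}),\qquad E:=\bigoplus_nE_n,\qquad P:=EA,
\]
with $E=0$ on the remaining spaces $H_u$. Then $\|E_n\|\le\eps/n$. Hence $\|P\|_{\calL(D,X)}\le\eps$, and $P$ is a limit in $\calL(D,X)$ of finite rank operators that are bounded on $X$. So $P$ is compact and infinitesimal.

Let $|z|\le\rho$ and $n\ge\eps\rho$. Then $\|zE_n\|\le1$ and $|z|\le1/\eta_n$. From \eqref{defW},
\[
W_n:=W(zE_n)=I+J_n\big(W(z\sfM_n)-I\big)Q_n,\qquad W_nJ_n=J_nW(z\sfM_n).
\]
The space $X_{V_n}$ is invariant under $A+zP$, which acts there as $(I+zE_n)A$. Proposition \ref{prop:sparse}(ii),(iii), together with \eqref{Wbounds} and \eqref{choice}, gives
\begin{align}\label{lower}
\gamma(A+zP)\ge\frac{\kappa_n}{64}|p_n(z)|^{d_n}-1\qquad(|z|\le\rho,\ n\ge\eps\rho).
\end{align}

For the opposite estimate let $x$ have finitely many non-zero components. Write $x=x'+\sum_nx^{(n)}$, where $x^{(n)}\in X_{V_n}$ and $x'$ is supported outside the sets $V_n$. With $B:=A+zP$ we have
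\[
\Psi_Bx=\Psi_A\Big(x'+\sum_{n\ge\eps\rho}W_nx^{(n)}\Big)+\sum_{n\ge\eps\rho}(\Psi_B-\Psi_AW_n)x^{(n)}+\sum_{n<\eps\rho}\Psi_Bx^{(n)} .
\]
The second term has norm at most $\sum_n2^{-n}\|x\|$. The third involves finitely many spaces $X_{V_n}$, on which $C$ and $B$ are bounded uniformly for $|z|\le\rho$. For the first we use that $X$ is an $\ell^\theta$-sum and that $\|W_n\|\le2+\|W(z\sfM_n)\|$. By density in $D$ we obtain
\begin{align}\label{upper}
\gamma(A+zP)\le K_\rho\,\sup_n\sum_{j=0}^{d_n}|p_n(z)|^j\qquad(|z|\le\rho).
\end{align}

\emph{Conclusion in case} (i). If $z\in\Sigma$, then $|p_n(z)|\le\frac12$ for large $n$, so the right side of \eqref{upper} is finite. If $z\notin\Sigma$, then $|p_n(z)|\ge4$ for infinitely many $n$. For all large such $n$, \eqref{lower} gives $\gamma(A+zP)\ge2^{n}/64-1$. Thus $\Sigma(A,P)=\Sigma$.

\emph{Conclusion in case} (ii). Here \eqref{lower} and \eqref{upper} give \eqref{profile}, since the finitely many $p_n$ with $n<\eps\rho$ are bounded for $|z|\le\rho$. Suppose that $\sup_n|p_n(z)|<\infty$. For every $n$, Proposition \ref{prop:sparse}(i) provides an invertible $R_n$ with $R_n(I+zE_n)A=AR_n$ on $X_{V_n}$, and $\|R_n-W_n\|\to0$ by part (ii) of that proposition. For large $n$ we have $(W_n-I)^2=0$, so $W_n$ and $W_n^{-1}=2I-W_n$ are uniformly bounded. Hence $R_n$ and $R_n^{-1}$ are uniformly bounded as well. Their direct sum $R$, completed by the identity, is an isomorphism of $X$ with $Re^{-t(A+zP)}=e^{-tA}R$ for $t\ge0$.
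\end{proof}

This answers the question raised in the introduction.

\begin{corollary}\label{cor:class}
Fix $\theta\in(1,\infty)$, and let $X,D,Y$ and $C$ vary.
\begin{itemize}
\item[{\rm(i)}] The sets $\Sigma(A,P)$, with $A\in\MaxR$ and $P$ infinitesimal, are exactly the $\sigma$-Runge sets.
\item[{\rm(ii)}] The sets $\{t\in[0,\tau]:\gamma(A(t))<\infty\}$, with $A(\cdot)$ satisfying {\bf(H1)}, are exactly the $F_\sigma$ subsets of $[0,\tau]$.
\end{itemize}
All these sets occur for affine families with $X=\ell^\theta$ and $Y=\C$.
\end{corollary}

\begin{proof}
The conditions are necessary by Proposition \ref{prop:nec}. On $\ell^\theta$ take $A=\operatorname{diag}(2^n)$ and $Cx=\sum_n2^{n/\theta}x_n$. Then $C\in\calL(D,\C)$ and $c_n=1$ for all $n$. If $\Sigma$ is $\sigma$-Runge and $z_0\in\Sigma$, Theorem \ref{thm:real}(i) gives $P$ with $\Sigma(A,P)=\Sigma-z_0$, that is, $\Sigma(A-z_0P,P)=\Sigma$. If $\Sigma(A,P)=\{0\}$, then $\Sigma(A+P,0)=\emptyset$. Finally, $F_\sigma$ subsets of $[0,\tau]$ are $\sigma$-Runge.
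\end{proof}

We come to the main result. It shows that on Hilbert space the hypothesis of Theorem \ref{thm:real}(i) is optimal, and that no intermediate behaviour exists.

\begin{theorem}\label{thm:main}
Let $\theta=2$, let $A\ge I$ be self-adjoint on a Hilbert space $X$ with domain $D$, and let $C\in\calL(D,Y)$ be admissible for $A$.
\begin{itemize}
\item[{\rm(i)}] If $(c_n)\in\ell^r$ for some $r<\infty$, then $C$ is admissible for $A+P$ for every infinitesimal $P$.
\item[{\rm(ii)}] Otherwise the sets $\Sigma(A,P)$, with $P$ infinitesimal, are exactly the $\sigma$-Runge sets containing $0$. Each of them is obtained from compact operators $P:D\to X$ of arbitrarily small norm.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) follows from Proposition \ref{prop:nec} and Theorem \ref{thm:real}. For (i) we use Stein's method of interpolating analytic families \cite{St56}. We may assume $r>1$. Let $\Pi_n$ be the orthogonal projection onto $H_n$. Since $P$ is infinitesimal, the norm of $E:=PA^{-1}\sum_{n>n_0}\Pi_n$ tends to $0$ as $n_0\to\infty$. Fix $n_0$ such that
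\[
\|E\|\big(1+\cot(\pi/(4r))\big)\le\tfrac12 .
\]
The operators $A+P$ and $(I+E)A$ differ by a bounded operator, so it suffices to treat the latter.

For $k\ge0$ and $0\le\re\zeta\le1$ define
\[
M_\zeta:=I+\re E+i\,\frac{\tan(\pi\zeta/4)}{\tan(\pi/(4r))}\,\im E,\qquad C_\zeta:=\sum_{n\le k,\ c_n>0}c_n^{\,r\zeta-1}C\Pi_n ,
\]
and let $B_\zeta:=M_\zeta A$. Then $B_{1/r}=(I+E)A$ and $C_{1/r}=C\sum_{n\le k}\Pi_n$. As $|\tan(\pi\zeta/4)|\le1$ on the strip, we have $\|M_\zeta-I\|\le\frac12$. The identity
\[
\lambda+B_\zeta=\big(I+(M_\zeta-I)A(\lambda+A)^{-1}\big)(\lambda+A)
\]
gives $\|\lambda(\lambda+B_\zeta)^{-1}\|\le2$ for $\re\lambda\ge0$. Hence $-B_\zeta$ generates an analytic semigroup, and
\begin{align}\label{unif}
\|e^{-tB_\zeta}\|+t\|Ae^{-tB_\zeta}\|\le K\qquad(t>0)
\end{align}
with an absolute constant. Fix $x\in D$ with $\|x\|\le1$. The $L^2(0,1;Y)$-valued function $\Phi(\zeta):=C_\zeta e^{-\,\cdot\,B_\zeta}x$ is bounded and continuous on the closed strip and holomorphic inside. We estimate it on the two boundary lines, with constants independent of $k$ and $x$.

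Let $\re\zeta=1$. Then $\|C_\zeta y\|\le\sum_nc_n^r2^{n/2}\|\Pi_ny\|$. By \eqref{unif},
\[
\|\Pi_ne^{-tB_\zeta}x\|\le K\min\{1,(2^nt)^{-1}\},
\]
and so $\|\Phi(\zeta)\|\le K\sum_nc_n^r$.

Let $\re\zeta=0$. For $y\in D$,
\[
\|C_\zeta y\|\le\sum_n2^{n/2}\min\{\|y\|,2^{-n}\|Ay\|\}\le K\|y\|^{1/2}\|B_\zeta y\|^{1/2}.
\]
On this line $M_\zeta$ is self-adjoint, with $\frac12\le M_\zeta\le\frac32$. Therefore $B_\zeta$ is positive and self-adjoint for the uniformly equivalent inner product $\langle M_\zeta^{-1}\cdot,\cdot\rangle$. Decompose $x=\sum_{j\in\mathbb Z}y_j$ according to the spectral intervals $[2^j,2^{j+1})$ of $B_\zeta$. Then
\[
\sum_j\|y_j\|^2\le K,\qquad\|C_\zeta e^{-tB_\zeta}y_j\|\le K2^{j/2}e^{-2^jt}\|y_j\|,
\]
and \eqref{lacunary} gives $\|\Phi(\zeta)\|\le K$.

By the three lines theorem, $\|\Phi(1/r)\|$ is bounded independently of $k$ and $x$. Since $\sum_{n\le k}\Pi_ny\to y$ in $D$ for $y\in D$, Fatou's lemma yields $\gamma((I+E)A)<\infty$.
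\end{proof}

We turn to the non-autonomous equation. By \cite[Theorem 2.7]{ACFP07}, condition {\bf(H1)} implies that for $s\in[0,\tau)$, $x\in D$ and $f\in L^\theta(s,\tau;X)$ the problem
\[
\dot u(t)+A(t)u(t)=f(t),\qquad u(s)=x,
\]
has a unique solution in $W^{1,\theta}(s,\tau;X)\cap L^\theta(s,\tau;D)$. For $x=0$ it satisfies $\|u\|_{L^\theta(s,\tau;D)}\le K\|f\|_{L^\theta(s,\tau;X)}$. Extending $f$ and $u$ by zero shows that $K$ can be taken independent of $s$. For $f=0$ we write $u=U(\cdot,s)x$, and we put
\[
\Gamma(s):=\sup\big\{\|CU(\cdot,s)x\|_{L^\theta(s,\tau;Y)}:\ x\in D,\ \|x\|\le1\big\}.
\]

\begin{theorem}\label{thm:nonaut}
Assume {\bf(S)}, let $C$ be admissible for $A$, and suppose that $c_n\not\to0$. Let $g:[0,\tau]\to[1,\infty]$ be lower semicontinuous with $g(0)<\infty$. Then there is a compact infinitesimal $P:D\to X$ such that $A(t):=A+tP$ satisfies {\bf(H1)} and
\[
1+\gamma(A(s))\asymp g(s)\ \text{ on }[0,\tau],\qquad1+\Gamma(s)\asymp g(s)\ \text{ on }[0,\tau']
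\]
for every $\tau'<\tau$. Moreover, $A(s)$ is similar to $A$ whenever $g(s)<\infty$.
\end{theorem}

\begin{proof}
Write $g=\sup_ng_n$ with continuous functions $g_n\ge1$. Choose polynomials $q_n$ with $|q_n-g_n|\le1$ on $[0,\tau]$, and let $p_n:=q_n-q_n(0)$. Then $|p_n-g_n|\le2+g(0)$, so $1+\sup_n|p_n|\asymp g$ on $[0,\tau]$. Theorem \ref{thm:real}(ii) now gives all assertions except the one on $\Gamma$.

For this we use Kharou's comparison with the frozen semigroup, see \cite{Kh22} and \cite[Remark 4.8]{EHK22}. For $x\in D$, the function $w(t):=U(t,s)x-e^{-(t-s)A(s)}x$ solves
\[
\dot w(t)+A(t)w(t)=-(t-s)Pe^{-(t-s)A(s)}x,\qquad w(s)=0 .
\]
By \eqref{smoothing} the right side is bounded by $K\|x\|$. Hence $\|Cw\|_{L^\theta(s,\tau;Y)}\le K\|x\|$, uniformly in $s$. For $s\le\tau'$, \eqref{smoothing} also bounds $\|Ce^{-tA(s)}\|_{\calL(X,Y)}$ uniformly for $t$ between $1$ and $\tau-s$. Thus $\Gamma(s)\le\gamma(A(s))+K$ and $\gamma(A(s))\le\Gamma(s)+K$ on $[0,\tau']$.
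\end{proof}

\begin{remark}\label{rem:freeze}
\begin{itemize}
\item[{\rm(i)}] Take $g(0)=1$ and $g(s)=1+1/s$ for $s>0$. Then $C$ is admissible for every $A(t)$, and all $A(t)$ are similar to $A$, but $\Gamma(s)\to\infty$ as $s\downarrow0$. The freezing criterion, as quoted in \cite[Theorem 4.3]{EHK22}, says that under {\bf(H1)} admissibility for $A(\cdot)$ is equivalent to admissibility for each $A(t)$. Our example is consistent with it if the constant may depend on the initial time. If one constant is required for all initial times, as in \cite[Proposition 4.2]{EHK22}, then admissibility for each $A(t)$ is not sufficient.
\item[{\rm(ii)}] If $P$ is infinitesimal and $\gamma(A+sP)$ is finite on $[0,\tau]$, then lower semicontinuity, Baire's theorem and the above comparison show that $\Gamma$ is locally bounded on a dense, relatively open subset of $[0,\tau)$. Every such subset $O$ is the exact set of local boundedness in some example. It suffices to take $g=1$ on $F:=[0,\tau]\setminus O$ and $g=1+1/\operatorname{dist}(\cdot,F)$ on $O$. In particular, this set can have arbitrarily small measure.
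\end{itemize}
\end{remark}

The same construction strengthens the example of McIntosh and Yagi \cite{MY90}.

\begin{corollary}\label{cor:calculus}
Let $A\ge I$ be an unbounded self-adjoint operator on a Hilbert space $X$ with domain $D$, and let $\Sigma$ be a $\sigma$-Runge set containing $0$. There is a compact infinitesimal $P:D\to X$ such that $A+zP$ is similar to $A$ for $z\in\Sigma$, while for $z\notin\Sigma$ no shift $\mu+A+zP$, $\mu\in\R$, is sectorial with a bounded $H^\infty$-calculus.
\end{corollary}

\begin{proof}
Let $\theta=2$ and $C=A^{1/2}$. Then $c_n\le\sqrt2$, and $c_n\ge1$ for infinitely many $n$. Apply Theorem \ref{thm:real}(ii) to the polynomials of Lemma \ref{lem:runge}. This gives $\Sigma(A,P)=\Sigma$ and the assertion for $z\in\Sigma$.

Suppose that $B=\mu+A+zP$ has a bounded $H^\infty$-calculus. Increasing $\mu$, we may assume that $B$ is invertible and sectorial of angle less than $\pi/2$. Then $D(B^{1/2})=[X,D]_{1/2}=D(A^{1/2})$ and $\int_0^\infty\|B^{1/2}e^{-tB}x\|^2dt\le K\|x\|^2$, see \cite[Theorems 6.6.9 and 7.3.1]{Ha06}. So $C$ is admissible for $A+zP$, and $z\in\Sigma$.
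\end{proof}

\begin{remark}
The perturbations constructed here are non-local, and we make no claim about families of differential operators. For $\theta\ne2$ we have not decided whether the analogue of Theorem \ref{thm:main}(i) holds in the setting {\bf(S)}.
\end{remark}

\section{Examples}\label{sec:5}

We close with two situations in which the numbers $c_n$ can be computed. In both, $\theta=2$, $\Omega$ is a bounded smooth Euclidean domain, $X=L^2(\Omega)$, and $A=I-\Delta$ on $D=H^2(\Omega)\cap H_0^1(\Omega)$. We denote by $(\lambda_j,\varphi_j)$ the eigenvalues and orthonormal eigenfunctions of $A$.

\subsection{A heat equation observed at an interior point}
Let $\Omega\subset\R^2$, $x_0\in\Omega$, $Y=\C$ and $Cf:=f(x_0)$. This corresponds to the limiting case $p=q=n=2$ of the condition $q>np/2$ in the first example of \cite{EHK22}. Carleman's formula \cite{Ca35} states that $\sum_{\lambda_j\le\lambda}|\varphi_j(x_0)|^2\sim\lambda/(4\pi)$ as $\lambda\to\infty$. Hence
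\[
c_n^2=2^{-n}\sum_{2^n\le\lambda_j<2^{n+1}}|\varphi_j(x_0)|^2\longrightarrow\frac1{4\pi}.
\]
So $C$ is admissible for $A$, and Theorems \ref{thm:main}(ii) and \ref{thm:nonaut} apply.

For instance, let $g(s)$ be the denominator of $s$ in lowest terms if $s$ is rational, and let $g(s)=\infty$ otherwise. This function is lower semicontinuous on $[0,\tau]$, since its sublevel sets are finite. We obtain a compact $P:D\to L^2(\Omega)$ for which the solutions of
\[
\dot u(t)+(I-\Delta)u(t)+tPu(t)=0,\qquad u(s)=f\in D,
\]
satisfy an estimate
\[
\int_s^\tau|u(t,x_0)|^2dt\le K_s\|f\|_{L^2(\Omega)}^2
\]
if and only if the initial time $s\in[0,\tau)$ is rational.

If $\Omega$ is an interval instead, then $c_n=O(2^{-n/4})$. In that case point observation remains admissible under every infinitesimal perturbation.

\subsection{A heat equation with a logarithmically weakened observation}
Let the dimension be arbitrary, let $Y=X$ and $\alpha>0$, and consider
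\[
C_1:=A^{1/2}\big(\log(2+A)\big)^{-\alpha},\qquad C_2:=A^{1/2}\big(\log\log(3+A)\big)^{-\alpha}.
\]
By Weyl's law, $H_n\ne\{0\}$ for large $n$. For such $n$, the number $c_n$ is comparable to $n^{-\alpha}$ for $C_1$, and to $(\log n)^{-\alpha}$ for $C_2$. Both operators are admissible for $A$, but they lie on opposite sides of the dichotomy in Theorem \ref{thm:main}. However small $\alpha$ is, $C_1$ is admissible for $A+P$ for every infinitesimal $P$. However large $\alpha$ is, every $\sigma$-Runge set containing $0$ is the set of admissible parameters of $C_2$ for some family $A+zP$ with $P:D\to X$ compact.

\end{document}
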